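# Replica Saddle Point Equations from the Coupled Dynamics of Neurons and Hebbian Synapses at Weak Synaptic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Glauber neurons whose interactions obey a Langevin equation with a Hebbian term and a Hopfield bias with finitely many patterns. The theory of partial annealing assumes that the neurons are always in Gibbs equilibrium. We drop this assumption. For a positive learning coefficient $\varepsilon$ and synaptic noise $\tilde T<\mu T^2/4$, we prove that at most times the order parameters are close to a solution of the replica symmetric saddle point equations with the real replica number $n=\varepsilon T/\tilde T$. The size, the ratio of time scales and the observation time must be large, but need not be related. The neurons may start anywhere, and the interactions start from their stationary noise plus any matrix of bounded Frobenius norm. For any noise strength, positive $\varepsilon$ and a sufficiently strong bias, we also prove that a network started in a pattern or in a mixture of three patterns realizes the corresponding solution for an exponentially long time.

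## 1. Introduction

In this paper, we ask whether the replica theory of partial annealing describes a network in which neurons and synapses really evolve together. The theory is due to Coolen, Penney and Sherrington [1]. It replaces $\sigma_i\sigma_j$ in the learning rule by its Gibbs average, and it leads to a replica calculation with a real replica number $n$. Uezu, Abe, Miyoshi and Okada [2] applied it to a network with a Hopfield bias. They found retrieval, mixed and spin-glass solutions and first order transitions, and they observed the first two types of solution in simulations.

The replacement is justified when the synapses are slower than the mixing time of the neurons. Where several attractors coexist, this time is exponential in $N$. Neither a nervous system nor the simulations of [2] operate in that regime.

Several related problems have been treated before. On the static side, negative $n$ was studied in [3], and the positive moments of the Sherrington–Kirkpatrick (SK) partition function were computed rigorously in [4]. The limit in which $N\to\infty$ comes first was discussed by physical arguments in [5, 6], and dynamical mean-field equations for plastic networks were studied in [7, 8]. The closest rigorous work that we know is [9], which proves convergence of two-temperature diffusions under logarithmic Sobolev assumptions. Such an inequality cannot hold uniformly in $N$ for neurons with several attractors.

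We derive the saddle point equations of [2] from the microscopic dynamics, with no mixing assumption. We need $n>0$, and either weak synaptic noise (Theorem 1) or a strong bias and a retrieval or mixed initial state (Theorem 2). The ratio of time scales may diverge arbitrarily slowly compared with $N$, so metastable states are included.

The use of small entropy production as a substitute for equilibrium goes back to [10], and was developed for Glauber dynamics in [11]. That it implies the fluctuation–dissipation relation is an idea of [12]. That slow dynamics follows solutions of the Thouless–Anderson–Palmer (TAP) equations [13] is the picture of [14]. We prove the versions that we need. The main new step combines two entropy balances to identify the logarithmic gradient of the law of the interactions.

Section 2 contains the model, the theorems and the entropy balances. In section 3, we establish local equilibrium of the neurons. In section 4, we determine the law of the interactions and prove the theorems. Section 5 is a summary and discussion. Two lemmas on Glauber dynamics are proved in appendix A.

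## 2. Formulation

### 2.1 Model

Let $\sigma\in\{\pm1\}^N$, and let $J$ be symmetric with zero diagonal. Put $\beta=1/T$, $B=\beta J$ and $g=B\sigma$. Neuron $i$ flips at rate
$$c_i=\tfrac12(1-\sigma_i\tanh g_i),$$
so one unit of time is one Monte Carlo step. With independent Brownian motions $b_{ij}$, $i<j$, the interactions obey
$$\mu\tau\,dJ_{ij}=\Big(\frac{\varepsilon}{N}\sigma_i\sigma_j+\frac{K}{N\sqrt p}\,\xi_i\cdot\xi_j-\mu J_{ij}\Big)dt+\sqrt{\frac{2\tilde T\mu\tau}{N}}\,db_{ij}.$$
This is the Langevin equation of [2], with the instantaneous product $\sigma_i\sigma_j$ in place of its Gibbs average. The relaxation time of a synapse is $\tau$. The number $p$ of patterns is fixed. We assume that the empirical law of the vectors $\xi_i\in\{\pm1\}^p$ tends to the uniform law, as it does almost surely for random patterns.

Define
$$n=\frac{\varepsilon T}{\tilde T},\qquad \kappa=\frac{\tilde T}{\mu T^2}>0,\qquad a=\frac{\beta K}{\mu\sqrt p}\ge0 .$$
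For $i\ne j$, put $X_{ij}=\sigma_i\sigma_j$ and $B^0_{ij}=a\,\xi_i\cdot\xi_j/N$. Then
$$dB_{ij}=\frac1\tau\Big(B^0_{ij}-B_{ij}+\frac{n\kappa}{N}X_{ij}\Big)dt+\sqrt{\frac{2\kappa}{N\tau}}\,db_{ij}.\tag{1}$$

The initial state $\sigma(0)$ is any fixed configuration. We take $B(0)=W(0)+A(0)$, where $W(0)$ has independent $\mathcal N(0,\kappa/N)$ entries above the diagonal, and $A(0)$ is deterministic with Frobenius norm bounded uniformly in $N$. Since (1) is linear,
$$B(t)=W(t)+A(t),\qquad \|A(t)\|_F\le C,\tag{2}$$
where $W$ is a stationary Ornstein–Uhlenbeck process. Its operator norm $\|W(t)\|$ tends to $2\sqrt\kappa$ in probability. Constants $C$ never depend on $N$, $\tau$ or the observation time.

### 2.2 Saddle point equations (SPEs)

The replica symmetric SPEs of [2] are
$$q=\left[\frac{\int Dx\,\cosh^n\Xi\,\tanh^2\Xi}{\int Dx\,\cosh^n\Xi}\right],\qquad M_\nu=\left[\xi^\nu\frac{\int Dx\,\cosh^n\Xi\,\tanh\Xi}{\int Dx\,\cosh^n\Xi}\right].\tag{3}$$
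Here $\Xi=\sqrt{\kappa q}\,x+a\,\xi\cdot M$, $Dx$ is the standard Gaussian measure, and $[\cdots]$ is the average over $\xi\in\{\pm1\}^p$. Let $\mathcal S$ be the set of solutions $(q,M)$.

We observe the network at an independent time $t$ that is uniform on $[0,S\tau]$. We measure
$$M_\nu=\frac1N\sum_i\xi_i^\nu\sigma_i(t),\qquad \hat q_R=\frac1N\sum_i\sigma_i(t)\sigma_i(t+R).$$
We also put $\mathcal C_{ij}=E[X_{ij}(t)\mid t,B(t)]$. Below, $N,\tau,S\to\infty$ means only that $\min(N,\tau,S)\to\infty$.

**Theorem 1.** *Let $n>0$ and $\kappa<1/4$. Then*
$$\lim_{R\to\infty}\ \limsup_{N,\tau,S\to\infty}E\,\mathrm{dist}\big((\hat q_R,M),\mathcal S\big)=0,\tag{4}$$
$$\lim_{R\to\infty}\ \limsup_{N,\tau,S\to\infty}\frac1{N^2}\sum_{i\ne j}E\Big(\frac1R\int_0^{R}X_{ij}(t+r)\,dr-\mathcal C_{ij}\Big)^2=0.\tag{5}$$

Equation (5) replaces the adiabatic assumption. At a given time, the averaged Hebbian term is a function of the current interactions, although this function need not be the Gibbs average.

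There is no restriction on $a$ or on the size of $n$. For the values $\tilde T=0.1$, $\mu=1$ used in [2], the theorem covers $T>0.633$. This range contains the transition temperatures reported there for both the Hopfield attractor and the mixed state at $\varepsilon=1.0$ and $1.5$.

The second theorem identifies the solution and allows any $\kappa$. Let $M^*=(1,0,\dots,0)$ or, if $p\ge3$, $M^*=(\frac12,\frac12,\frac12,0,\dots,0)$.

**Theorem 2.** *Let $n,\kappa>0$. There are $a_0,c>0$ such that the following holds for $a\ge a_0$.*

1. *The SPEs have exactly one solution with $q\ge\frac12$ and $\max_\nu|M_\nu-M^*_\nu|\le1/(4p)$. Its vector $M$ is a multiple of $M^*$.*
2. *Suppose that $\sigma_i(0)=\operatorname{sgn}(\xi_i\cdot M^*)$, $A(0)=B^0$ and $S\tau\le e^{cN}$. Then (4) and (5) hold, with $\mathcal S$ replaced by this solution.*

### 2.3 Notation for the limit

Fix a sequence of systems with $N,\tau,S\to\infty$. We write $\lim$ for the limit along a free ultrafilter, which saves repeated extraction of subsequences. Limits in $R$ are always taken afterwards. We abbreviate $(B(t),\sigma(t))$ to $(B,\sigma)$.

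Adjoin to the probability space an independent uniform pair $i\ne j$. An array $F=(F_{ij})$ is then a random variable. Vectors and scalars are special arrays, and conditional expectations are taken with $i,j$ fixed. For a vector or array, $\operatorname{av}$ denotes the average over indices and $|\cdot|$ the root mean square.

Sequences bounded in $L^2$ form, modulo null sequences, a Hilbert space $\mathcal H$ with
$$(F,G)=\lim E[FG].$$
Uniformly bounded sequences are random variables on the ultraproduct probability space [15]. Their closure in $\mathcal H$ is the $L^2$ space of that probability space, whose expectation we also denote by $E$.

For a function $\phi$ of $\sigma$, put $\partial_l\phi=\frac12(\phi|_{\sigma_l=1}-\phi|_{\sigma_l=-1})$. The generator of the neurons at frozen $B$ is
$$\mathcal L=\sum_l(\tanh g_l-\sigma_l)\partial_l .$$

### 2.4 Entropy balance

Let $\gamma$ be the law of $B^0+W(0)$. Let $f_t(B,\sigma)$ be the density of the process with respect to $\gamma$ and counting measure. Define
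$$u_{ij}=\frac{\partial\log f_t}{\partial B_{ij}},\qquad d_l=E[\sigma_l\mid t,B,(\sigma_k)_{k\ne l}]-\tanh g_l .$$
For fixed $N,\tau$ and $t>0$, the density is smooth and positive, and $\log f_t$ and its derivatives grow at most polynomially. This follows by expanding over spin paths: a path with $k$ jumps has likelihood at most one, with logarithmic derivatives $O(1+k)$, and these paths have volume at most $(Nt)^k/k!$. The integrations by parts below are therefore legitimate.

Write $(\mathsf DF)_{ij}=\partial F_{ij}/\partial B_{ij}$. If $F(B,\sigma)$ and $\mathsf DF$ are bounded, Gaussian integration by parts gives
$$\kappa E[uF]+\kappa E[\mathsf DF]=N\,E\big[(B_{ij}-B^0_{ij})F_{ij}\big].\tag{6}$$

**Lemma 1.** *We have $Eu^2\le C$, $E|d|^2\le C/\tau$ and*
$$(u-nX,\,u-X)\le0.\tag{7}$$

*Proof.* Let $\Phi=\sum_{i<j}B_{ij}X_{ij}$, and let $E_t$ be the expectation at a fixed time. Applying the generator of the joint process, we obtain
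$$\frac{d}{dt}E_t[\log f_t-\Phi]=-\frac{\kappa(N-1)}{2\tau}E_t[(u-nX)(u-X)]-\sum_lE_t\big[d_l\{\operatorname{artanh}(\tanh g_l+d_l)-g_l\}\big].$$
The last sum is at least $NE_t|d|^2$. The quantity being differentiated is at most $CN$ at time zero. By Jensen's inequality, it is always at least $-\log\sum_\sigma\int e^\Phi d\gamma\ge-CN$. Integration over $[0,S\tau]$ yields
$$\frac{\kappa(N-1)}{2N}E[(u-nX)(u-X)]+\tau E|d|^2\le \frac CS .$$
Since $(u-nX)(u-X)=(u-\frac{n+1}2X)^2-\frac{(n-1)^2}4$, all three claims follow. ∎

The second balance concerns the interactions alone, after a slight smoothing. Let $W'$ be an independent copy of the process $W$, and put
$$B^s=B^0+e^{-s}(B-B^0)+\sqrt{1-e^{-2s}}\,W'.$$
Let $f^s_t$ be the density of $(B^s,\sigma)$ and let $\bar f^s_t=\sum_\sigma f^s_t$. Define $u^s=\nabla\log f^s_t(B^s,\sigma)$ and $w=\nabla\log\bar f^s_t(B^s)$.

**Lemma 2.** *One can choose $s\in(0,N^{-1/2}]$ so that*
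$$(nX-w,w)=0,\qquad (u-w,w)=0,\qquad (u-w,F)=0.\tag{8}$$
*Here $F(t,B^s,\sigma)$ is any bounded symmetric array that takes at most $k$ values for each $(t,B^s)$, with $k$ independent of $N$.*

*Proof.* The density $f^s_t$ is the image of $f_t$ under the Ornstein–Uhlenbeck semigroup of $\gamma$. Hence
$$u^s=e^{-s}E[u\mid t,B^s,\sigma],\qquad w=E[u^s\mid t,B^s].$$
This shows that $Ew^2\le C$ and gives the second identity.

The process $B^s$ solves (1) with $ne^{-s}$ in place of $n$. Its relative entropy $\mathcal K=E_t\log\bar f^s_t\ge0$ therefore satisfies
$$\tau\dot{\mathcal K}=\tfrac12\kappa(N-1)E_t[(ne^{-s}X-w)w]\le CN-\mathcal K .$$
Here we used $(y-w)w\le(y^2-w^2)/2$ and the Gaussian logarithmic Sobolev inequality $\mathcal K\le\frac14\kappa(N-1)E_tw^2$. Thus $0\le\mathcal K\le CN$ at all times. Integrating the equality over time gives the first identity.

For the third, we use the Bakry–Émery formula for this semigroup [16],
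$$\frac{d}{ds}\int f^s\|\nabla\log f^s\|_2^2\,d\gamma=-2\int f^s\Big(\frac\kappa N\|\nabla^2\log f^s\|_F^2+\|\nabla\log f^s\|_2^2\Big)d\gamma .$$
By Lemma 1, the Fisher informations of $f_t$ and of its marginal are at most $CN^2$ on average over $t$. So for some $s\in(0,N^{-1/2}]$,
$$E\|\nabla^2\log f^s_t\|_F^2+E\|\nabla^2\log\bar f^s_t\|_F^2\le CN^{7/2}.$$
The covariance matrix of $(u^s_{ij})_{i<j}$ given $(t,B^s)$ is
$$\Sigma=\nabla^2\log\bar f^s_t-E[\nabla^2\log f^s_t\mid t,B^s],$$
so $E\|\Sigma\|\le CN^{7/4}$. Summing over the $k$ possible values of $F$, we obtain
$$E\Big(\sum_{i<j}(u^s_{ij}-w_{ij})F_{ij}\Big)^2\le CkN^2E\|\Sigma\|=o(N^4).$$
Since $E[uF]=e^sE[u^sF]$, the third identity follows. ∎

## 3. Local equilibrium of the neurons

Sections 3.1 and 3.2 hold for every $\kappa>0$ and every real $n$.

### 3.1 Time averages

Let $P_r=e^{r\mathcal L}$ and $\bar P_R=R^{-1}\int_0^RP_r\,dr$. Let $\tilde P_r$ be generated by
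$$\tilde{\mathcal L}=\mathcal L+\sum_ld_l\partial_l .$$
This is the heat-bath dynamics of the actual conditional law of $\sigma$ given $(t,B)$. Hence $\tilde P_r$ is exactly self-adjoint in $L^2$.

By (2), we can fix $L$ so that $\|B\|<L-1$ with probability tending to one. Call a uniformly bounded array $F(B,\sigma)$, smooth in $B$, *regular* if, for $\|B\|,\|B'\|\le L$ and all $\sigma,x,i,j$,
$$\sum_l(\partial_lF_{ij})^2\le C,\qquad\Big|\sum_lx_l\partial_lF\Big|\le C|x|,\qquad|F(B,\sigma)-F(B',\sigma)|\le C\|B-B'\|.\tag{9}$$
A *site function* is $\psi_i=\psi(\sigma_i,g_i)$, where $\psi$ is bounded and smooth with bounded derivatives. A prime denotes the derivative in $g$.

**Lemma 3.** *The following hold uniformly for $r$ in bounded intervals.*

*(a) Suppose $\|B\|\le L$, and put $G=\max_\sigma\sum_l(\partial_l\phi)^2$. Then*
$$\sum_l(\partial_lP_r\phi)^2\le e^{Cr}G,\qquad P_r\phi^2-(P_r\phi)^2\le4re^{Cr}G.$$

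*(b) Regular arrays form an algebra. It contains the patterns and the site functions of $i$ and of $j$, and it is preserved by $P_r$ and $\operatorname{av}$.*

*(c) If $F$ is regular, then $\tilde P_rF=P_rF$ in $\mathcal H$.*

The proof is in appendix A. Let $\mathcal H_0\subset\mathcal H$ be the closure of the regular arrays. It is the $L^2$ space of the $\sigma$-field that they generate. By Lemma 3, $P_r$ is a self-adjoint Markov semigroup on $\mathcal H_0$.

By (9), $r\mapsto P_rF$ is locally Lipschitz for regular $F$, uniformly in $N$. Thus the semigroup is strongly continuous, and time integrals commute with $\lim$. By the spectral theorem, $P_R$ and $\bar P_R$ converge strongly to a Markov projection. This projection is the conditional expectation given a $\sigma$-field $\mathcal I$ of invariants. We denote it by $\langle\cdot\rangle$, and define
$$x^R=\bar P_R\sigma,\qquad q_R=|x^R|^2,\qquad m_i=\langle\sigma_i\rangle,\qquad q=\lim_{R\to\infty}q_R .$$
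We shall use four facts.

1. A regular scalar $F$ has $\sum_l(\partial_lF)^2\le C/N$. Its Dirichlet form vanishes in the limit, so it is invariant. This applies to $M$ and $q_R$. By (9), the $B$-gradient of $q_R$ has bounded Euclidean norm when $\|B\|<L$. Its entries are $O(R)$ for every $B$, by Duhamel's formula. Hence $\mathsf Dq_R=0$ in $\mathcal H$.

2. For regular vectors, $\langle F_iG_j\rangle=\langle F_i\rangle\langle G_j\rangle$. Indeed, by Lemma 3(a) the matrix $P_r(F_iG_j)-P_rF_i\,P_rG_j$ has bounded operator norm, so it vanishes in $\mathcal H$. In particular,
$$Y:=\langle X\rangle=m_im_j .$$

3. Inside an expectation, a factor depending only on $j$ may be replaced by its average if no other factor depends on $j$. Thus $m_j^2$ may be replaced by $q$, and $\xi_jm_j$ by $M$.

4. For every $\sigma$, truncating $g_i$ at level $\ell$ changes it by at most $\|B\|^2/\ell$ on average over $i$. Hence $\bar P_R(\psi_ig_i)\to\langle\psi_ig_i\rangle$ in $L^1$.

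The next lemma says that time averages can be differentiated like Gibbs averages. It is also proved in appendix A.

**Lemma 4.** *Let $\phi$ be the product of a site function of $i$ and one of $j$. Then $\mathsf D\bar P_R\phi$ is bounded for each $R$. For $\Psi\in\mathcal H_0$, we have $|(\Psi,\mathsf D\bar P_R\phi)|\le C\|\Psi\|_{\mathcal H}$ uniformly in $R$, and*
$$\lim_{R\to\infty}(\Psi,\mathsf D\bar P_R\phi)=\big(\Psi,\ \langle\mathsf D\phi\rangle+\langle X\phi\rangle-\langle X\rangle\langle\phi\rangle\big).$$

The uniform bound allows $\Psi$ to depend on $R$, provided that it converges in $\mathcal H_0$.

### 3.2 TAP equations

Put $v=\kappa(1-q)$ and $h_i=\langle g_i\rangle-vm_i$.

**Proposition 5.** *Almost surely, $m_i=\tanh h_i$.*

*Proof.* Let $\psi_i$ be a site function. Let $\varphi_R$ be a polynomial in $q_R$ and finitely many $\bar P_R$-averages of site functions of $i$, and let $\varphi$ be its limit. Apply (6) to
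$$F=\varphi_R\,\{\bar P_R(\psi_i\sigma_j)-\bar P_R\psi_i\,\bar P_R\sigma_j\}.$$
By fact 2, the expression in braces tends to zero in $\mathcal H$. So the terms containing $u$ and the bounded array $NB^0$ vanish as $R\to\infty$. The term containing $\mathsf D\varphi_R$ vanishes by fact 1 and the uniform bound in Lemma 4.

By Lemma 4 and fact 2, the derivative of the braces tends weakly to
$$(1-m_j^2)\big(\langle\psi_i'\rangle+\langle\psi_i\sigma_i\rangle-\langle\psi_i\rangle m_i\big).$$
On the right side of (6), summation over $j$ turns $B_{ij}\sigma_j$ into $g_i$. Using facts 3 and 4, we obtain $E[\varphi\Theta]=0$, where
$$\Theta=\langle\psi_i\,(g_i-h_i-v\sigma_i)\rangle-v\langle\psi_i'\rangle .$$
The variable $\Theta$ is measurable with respect to the $\sigma$-field generated by the possible $\varphi$. Hence $\Theta=0$.

This is Stein's characterization of the Gaussian law. Given $\mathcal I$ and $\sigma_i$, the field $g_i$ has law $\mathcal N(h_i+v\sigma_i,v)$. Also
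$$\langle\tanh g_i-\sigma_i\rangle=\lim_{R\to\infty}R^{-1}(P_R\sigma_i-\sigma_i)=0.$$
Consequently
$$m_i=\sum_\pm\frac{1\pm m_i}{2}\int Dx\,\tanh(h_i\pm v+\sqrt v\,x).$$
The right side is affine in $m_i$ with slope less than one, so the solution is unique. For $m_i=\tanh h_i$, the mixture is $\mathcal N(h_i,v)$ tilted by $\cosh g$. Under this law $\tanh g$ has mean $\tanh h_i$. Thus $\tanh h_i$ is the solution. ∎

For $x\in[-1,1]^N$, put $h(x)=Bx-\kappa(1-|x|^2)x$. Call $x$ an *$\eta$-solution* if $|x-\tanh h(x)|\le\eta$. Since $Bx^R=\bar P_Rg$, Proposition 5 gives
$$\lim_{R\to\infty}\lim E\,|x^R-\tanh h(x^R)|^2=0.\tag{10}$$

### 3.3 Number of solutions

The condition $\kappa<1/4$ enters only here. It is the familiar range of convexity of the TAP free energy of the SK model (see, e.g., [17]). The matrix $A$ in (2) destroys convexity, but only in boundedly many directions.

**Lemma 6.** *Let $B=W+A$ as in (2). With probability tending to one, the following hold, with $k(\eta)$ independent of $N$.*

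*(a) If $\kappa<1/4$, the $\eta$-solutions are covered by $k(\eta)$ balls of radius $C\sqrt\eta$ in the norm $|\cdot|$.*

*(b) For every $\kappa$ there is $\theta>0$, depending only on $\kappa$, such that for $\eta\le\theta$ the same is true of the $\eta$-solutions with $1-|x|^2\le\theta$.*

*Proof.* For two such solutions $x,x'$, write
$$z=\tanh h(x)-\tanh h(x')=V\big(h(x)-h(x')\big),$$
where $V$ is diagonal with $0<V_{ii}\le1$. We claim that $\|V^{1/2}WV^{1/2}\|\le\lambda$ for a constant $\lambda<1$. In case (a), this follows from $\|W\|\to2\sqrt\kappa<1$.

In case (b), let $I$ be the set of sites where one of the two fields has modulus at most $\ell$. It has at most $6\theta N\cosh^2\ell$ elements, and $V_{ii}\le1/\ell$ outside $I$. Hence
$$\|V^{1/2}WV^{1/2}\|\le\|W_{II}\|+3\|W\|/\sqrt\ell .$$
By Gaussian concentration and a union bound, all principal submatrices of size at most $\alpha N$ have norm at most $C\sqrt{\kappa\alpha\log(e/\alpha)}$. Choosing $\ell$ large and then $\theta$ small proves the claim.

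Put $\Lambda=N^{-1}z^{\mathsf T}V^{-1}z\ge|z|^2$. Since $|z-(x-x')|\le2\eta$,
$$\Lambda=N^{-1}z^{\mathsf T}\big(h(x)-h(x')\big)\le\lambda\Lambda+N^{-1}z^{\mathsf T}Az+C\eta+C\big||x|^2-|x'|^2\big| .$$
Let $\Pi$ project on the eigenvectors of $A$ with eigenvalue above $(1-\lambda)/2$. Its rank is bounded, because $\|A\|_F\le C$. We obtain
$$|x-x'|^2\le C\Big(\eta+|\Pi(x-x')|^2+\big||x|^2-|x'|^2\big|\Big).$$
The pair $(\Pi x,|x|^2)$ ranges over a bounded set of bounded dimension. Partitioning this set into cells of diameter $\eta$ proves the lemma. ∎

## 4. On the law of the interactions generated by the coupled dynamics

In sections 4.1–4.3 we assume that
$$n>0,\quad\text{and either }\kappa<1/4\text{ or }1-q\le\theta/2\text{ almost surely.}\tag{11}$$

### 4.1 An H-theorem

**Proposition 7.** *In $\mathcal H$,*
$$w=nY,\qquad u=X+(n-1)Y.\tag{12}$$

Thus the interactions respond as if they were coupled to the actual configuration and to $n-1$ further replicas in the same state.

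*Proof.* Put $Z=X-Y$. We show that
$$(Z,Y)=0,\qquad(Z,w)=0,\qquad(u-X,Z)=0,\qquad(u-w,Y)=0.\tag{13}$$

The first relation holds because $Y=\langle X\rangle$. For the second, note that $E[w\mid t,B,\sigma]$ does not depend on $\sigma$. Therefore $E[w(X-\tilde P_rX)]=0$, and we let $r\to\infty$.

For the third, apply (6) to $F=X-\bar P_RX$. The right side tends to zero, because $E[\sigma_ig_i-\langle\sigma_ig_i\rangle]=0$ and $NB^0$ is invariant. By Lemma 4, $E[\mathsf DF]\to-E[1-Y^2]$. Hence $(u,Z)=E[1-Y^2]=(X,Z)$.

For the fourth, fix a small $\eta>0$ and take $R$ large. Compute $x^R$ with $B^s$ in place of $B$. Since $\|B^s-B\|\to0$, (9) shows that this changes $x^R$ by $o(1)$. By (10), the new vector is an $\eta$-solution for $B^s$ with limiting probability at least $1-\eta$. In the second case of (11), we may also require $1-|x^R|^2\le\theta$ on this event.

The matrix $B^s$ has the form (2), so Lemma 6 applies. Choose the centres of the covering in $[-1,1]^N$ as measurable functions of $B^s$, taking them to be zero if no covering exists. Let $\hat x$ be the centre nearest to the new vector. Then $F_{ij}=\hat x_i\hat x_j$ is admissible in Lemma 2, and $\|F-Y\|_{\mathcal H}\le C\sqrt\eta$. Letting $\eta\to0$ in $(u-w,F)=0$ completes the proof of (13).

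Now put $\zeta=u-w-Z$. By (8) and (13), $\zeta$ is orthogonal to $w$, $Y$ and $Z$, and $(w-nY,w)=0$. We have
$$u-nX=\zeta+(1-n)Z+(w-nY),$$
$$u-X=\zeta+\tfrac1n(w-nY)+\big(1-\tfrac1n\big)w .$$
Inequality (7) therefore reads
$$\|\zeta\|_{\mathcal H}^2+\frac1n\|w-nY\|_{\mathcal H}^2\le0.\tag{14}$$
Since $n>0$, both terms vanish. ∎

### 4.2 Derivation of the SPEs

**Proposition 8.** *Almost surely, $(q,M)\in\mathcal S$.*

*Proof.* Let $\varphi$ and $\rho$ be polynomials. Apply (6) to
$$F=\varphi(q_R,M,\xi_i)\,\rho(x^R_i)\,x^R_j .$$
By (12), Lemma 4 and facts 1–4, the three terms have the limits
$$\kappa E[uF]\to n\kappa\,E[\varphi\,\rho(m_i)\,m_i\,q],$$
$$\kappa E[\mathsf DF]\to\kappa\,E\big[\varphi\,\{q\rho'(m_i)(1-m_i^2)+(1-q)\rho(m_i)m_i\}\big],$$
$$NE[(B-B^0)F]\to E\big[\varphi\,\rho(m_i)\,(\langle g_i\rangle-a\,\xi_i\cdot M)\big].$$
Put $\chi(h)=\rho(\tanh h)$. By Proposition 5,
$$E\big[\chi(h_i)\,(h_i-a\,\xi_i\cdot M-n\kappa q\tanh h_i)-\kappa q\,\chi'(h_i)\ \big|\ q,M,\xi_i\big]=0 .$$
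Polynomials are dense in $C^1[-1,1]$, so this holds for every smooth $\chi$ of compact support.

When $q>0$, this is a first order differential equation, in the sense of distributions, for the conditional law of $h_i$. Its only solution among probability measures has density proportional to
$$\cosh^n h\ \exp\Big(-\frac{(h-a\,\xi_i\cdot M)^2}{2\kappa q}\Big).$$
The vector $\xi_i$ is uniform and independent of $(q,M)$. Moreover, $E[m_i^2\mid q,M]=q$ and $E[\xi_im_i\mid q,M]=M$ by fact 3. These are equations (3).

When $q=0$, we have $m_i=0$ and $M=0$, which also solves (3). ∎

### 4.3 Proof of Theorem 1

It remains to identify $q$ with the measured overlap, uniformly over sequences.

*The static overlap.* Put $Q=|\mathcal C|$. Since $\tilde P_r$ preserves the law of $\sigma$ given $(t,B)$, the conditional expectation of $Y$ given $(t,B)$ is $\mathcal C$. On the other hand, (12) gives $nY=E[w\mid t,B,\sigma]$, which does not depend on $\sigma$. Hence in the limit
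$$\mathcal C=Y,\qquad Q=q.$$

*The dynamic overlap.* Condition on the state at time $t$, with $\|B(t)\|\le L$, and freeze $P_r$ at $B(t)$. Let $\phi$ satisfy $\sum_l(\partial_l\phi)^2\le C/N$, and consider $(P_{R-r}\phi)(\sigma(t+r))$ for $0\le r\le R$. By Lemma 3(a), its martingale part has variance at most $C_R/N$. Its drift is at most $C_R\|B(t+r)-B(t)\|$, whose mean tends to zero as $\tau\to\infty$.

Taking $\phi(\sigma')=\sigma(t)\cdot\sigma'/N$, we find that in the limit
$$\hat q_R=\operatorname{av}(\sigma_iP_R\sigma_i).$$
This is a regular scalar. Let $\varphi\ge0$ be a bounded measurable function of regular scalars. It is invariant, so multiplication by $\sqrt\varphi$ commutes with $P_R$. Hence
$$E[\varphi\,\hat q_R]=\big(\sqrt\varphi\,\sigma_i,\ P_R(\sqrt\varphi\,\sigma_i)\big),$$
which decreases to $E[\varphi q]$ by the spectral theorem. Thus $\hat q_R$ decreases to $Q$.

*Uniformity.* We claim that
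$$\lim_{R\to\infty}\ \limsup_{N,\tau,S\to\infty}E|\hat q_R-Q|=0.\tag{15}$$
Otherwise there are $\eta>0$ and $R_k\to\infty$ such that, for each $k$, some sequence has $\lim E|\hat q_{R_k}-Q|>\eta$. By monotonicity, the same holds for every $R\le R_k$. Choose a member of that sequence with $N,\tau,S\ge k$ and with $E|\hat q_R-Q|>\eta$ for all integers $R\le R_k$. These members form a new sequence in whose limit $\hat q_R$ does not tend to $Q$. This is a contradiction.

Proposition 8 gives $E\,\mathrm{dist}((Q,M),\mathcal S)\to0$ along every sequence. Together with (15), this proves (4).

For (5), expand the square. For the cross term, use the comparison above with $\phi=\operatorname{av}(\mathcal CX)$. It gives
$$\lim E[\mathcal C\,X(t+r)]=(Y,P_rX)=EQ^2,$$
with errors that are uniform for $r\le R$. A shift of $t$ by at most $R$ changes its law by $O(R/(S\tau))$ in total variation. So the normalized sum in (5) equals
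$$\frac1{R^2}\int_0^R\!\!\int_0^RE\big[\hat q_{|r-r'|}^{\,2}-Q^2\big]\,dr\,dr'+o(1),$$
and (15) proves (5). ∎

### 4.4 Proof of Theorem 2

Put $\delta=1/(4p)$, and let $U$ be the box $\max_\nu|M_\nu-M^*_\nu|\le\delta$. On $U$, the number $\xi\cdot M$ has the sign of $\xi\cdot M^*$ and modulus at least $1/4$. Also $M^*=[\xi\operatorname{sgn}(\xi\cdot M^*)]$.

On $[\frac12,1]\times U$, the right sides of (3) therefore equal $(1,M^*)+O(e^{-a/2})$, and their derivatives are $O(ae^{-a/2})$. For large $a$, they define a contraction of this set. The fixed point is invariant under the permutations and sign changes that fix $M^*$. This proves the first assertion.

For the dynamics, note that $\|A(t)-B^0\|_F\le n\kappa$ at all times. As long as $\|W\|\le3\sqrt\kappa$, the vector $g$ differs from $(a\,\xi_i\cdot M)_i$ by at most $3\sqrt\kappa+n\kappa+o(1)$ in root mean square. If moreover $M\in U$, then $g_i\operatorname{sgn}(\xi_i\cdot M^*)\ge a/8$ at all but a fraction $O(a^{-2})$ of the sites. For large $a$ and $N$, the drift
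$$\operatorname{av}(\xi^\nu_i\tanh g_i)-M_\nu$$
of $M_\nu$ is then within $\delta/4$ of $M^*_\nu-M_\nu$.

The martingale part of $M_\nu$ has jumps of size $2/N$ at total rate at most $N$. On a unit time interval, its oscillation exceeds $\delta/20$ with probability at most $Ce^{-2cN}$ for some $c>0$. By Gaussian concentration, we may choose $c$ so that the same bound holds for the event that $\|W\|$ exceeds $3\sqrt\kappa$ on that interval.

With probability tending to one, none of these events occurs before time $e^{cN}$. Variation of constants then gives, up to the exit time from $U$,
$$|M_\nu-M^*_\nu|\le o(1)+\frac\delta4+\frac{2}{1-e^{-1}}\cdot\frac{\delta}{20}<\frac\delta2 .$$
So there is no exit before $e^{cN}$.

Since $\bar P_RM=M$ in the limit, the same estimate on the fields applies to $h(x^R)$. By (10), $1-q=O(a^{-2})$ almost surely. As $\theta$ does not depend on $a$, condition (11) holds for large $a$. Sections 4.1–4.3 now apply to every sequence with $S\tau\le e^{cN}$, and $(q,M)$ lies in $[\frac12,1]\times U$. ∎

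## 5. Summary and discussion

We derived the replica symmetric equations of partial annealing from the joint dynamics of neurons and synapses. This was done for $n>0$ when $\kappa<1/4$, and for the Hopfield and mixed states at any $\kappa$ when the bias is strong. No analytic continuation in $n$ was used. The factor $\cosh^n$ comes from the identity $u=X+(n-1)Y$, which the two entropy balances force. The neurons only have to equilibrate inside the state that they occupy.

Some restriction on $\kappa$ is necessary for this identity. Suppose that it holds with $a=0$. Then the proof of Proposition 8 applies, and (6) with $F=X$ gives
$$\lim E[N^{-1}\sigma^{\mathsf T}B\sigma]=\kappa\{1+(n-1)Eq^2\}.$$
Let $n\downarrow0$ and then let $\kappa$ be large. By (3), the right side is at least $(2\sqrt{2/\pi}-o(1))\sqrt\kappa$. The left side is at most $2e_*\sqrt\kappa+n\kappa$, where $e_*$ is the ground state constant of the SK model. This is impossible, because $e_*<\sqrt{2/\pi}$ [18]. We do not expect the value $1/4$ to be optimal, and the natural guess for the boundary is the de Almeida–Thouless line.

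Three other questions remain open. Theorem 1 does not say which solution is selected, and it does not exclude unstable ones. For unlearning, $n<0$, the second term of (14) has the opposite sign, so our argument yields the TAP equations but not the SPEs. Finally, an extensive number of patterns violates (2), on which Lemma 6 rests.

## Appendix A. Estimates for Glauber dynamics

We use the product rule
$$\partial_l(FG)=F\partial_lG+G\partial_lF-2\sigma_l\,\partial_lF\,\partial_lG=F\partial_lG+G^{(l)}\partial_lF,\tag{A1}$$
where $G^{(l)}$ is $G$ evaluated with spin $l$ flipped.

### A.1 Proof of Lemma 3

(a) This is an argument of Bakry–Émery type [16]. For smooth $\psi$ with bounded derivatives,
$$\partial_l\psi(g_i)=\psi'(g_i)B_{il}+O(B_{il}^2).$$
The error matrix has bounded absolute row and column sums. Hence the matrix $(\partial_l\psi(g_i))$ has bounded operator norm.

In particular, $T_{il}=\partial_l\tanh g_i$ satisfies $\|T\|\le C$. Since $\operatorname{sech}^2g_i=4c_i(1-c_i)$ and $\log\operatorname{sech}^2$ is 2-Lipschitz, we also have $|T_{il}|\le Cc_i|B_{il}|$. Thus $\sum_iT_{il}^2/c_i\le C$.

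Let $\phi_r=P_r\phi$. By (A1),
$$(\partial_r-\mathcal L)\partial_l\phi_r=\sum_iT_{il}\partial_i\phi_r-\partial_l\phi_r-2\sigma_l\sum_iT_{il}\,\partial_i\partial_l\phi_r ,$$
where $\partial_r$ is the time derivative. Moreover, $\mathcal LF^2-2F\mathcal LF=4\sum_ic_i(\partial_iF)^2$. Put $G_r=\sum_l(\partial_l\phi_r)^2$. Completing the square in $\partial_i\partial_l\phi_r$, we obtain
$$(\partial_r-\mathcal L)G_r\le2\|T\|G_r+\sum_l(\partial_l\phi_r)^2\sum_i\frac{T_{il}^2}{c_i}\le CG_r .$$
The maximum principle gives the first bound. The second follows from
$$P_r\phi^2-(P_r\phi)^2=4\int_0^rP_y\sum_ic_i(\partial_i\phi_{r-y})^2\,dy .$$

(b) We have just checked (9) for $\psi(g_i)$, the last condition being immediate. It is clear for $\sigma_i$, for the patterns and for averages. For products, only the last term in the first form of (A1) needs attention. We have
$$\Big(\sum_lx_l\sigma_l\,\partial_lF_{ij}\,\partial_lG_{ij}\Big)^2\le C\sum_lx_l^2(\partial_lF_{ij})^2,$$
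and the average of the right side is at most $C|x|^2$, because $|\partial_lF|^2\le C/N$.

For $P_rF$, the first condition follows from (a), applied to each entry. The second follows by duality from (a), applied to $\operatorname{av}(GF)$ for constant arrays $G$. For the third, use Duhamel's formula and
$$|(\mathcal L_B-\mathcal L_{B'})P_rF|\le C|\tanh B\sigma-\tanh B'\sigma|\le C\|B-B'\| .$$

(c) By (9), $|(\tilde{\mathcal L}-\mathcal L)P_rF|\le C|d|$ when $\|B\|\le L$. Since $\tilde P_r$ is a contraction in $L^2$, Duhamel's formula and Lemma 1 give the claim. ∎

### A.2 Proof of Lemma 4

Put $\Gamma(F,G)=\sum_l4c_l(1-c_l)\,\partial_lF\,\partial_lG$. Then $\partial\mathcal L/\partial B_{ij}=\Gamma(X_{ij},\cdot)$, so
$$\mathsf DP_r\phi=P_r\mathsf D\phi+U_r,\qquad U_r=\int_0^rP_y\,\Gamma(X,P_{r-y}\phi)\,dy .$$
Only $l=i,j$ contribute to $\Gamma(X,\cdot)$, so the entries of $U_r$ are $O(r)$. The array $\mathsf D\phi$ is regular, and it gives the term $\langle\mathsf D\phi\rangle$.

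Define $\tilde\Gamma$ and $\tilde U_r$ in the same way from $\tilde P_r$, whose rates are $\tilde c_l=c_l-\sigma_ld_l/2$.

*Step 1: $U_r=\tilde U_r$ in $\mathcal H$.* Let $\sigma(y)$ be the frozen dynamics started from $\sigma$. Consider the martingales and integrands
$$\mathcal M_l(y)=\sigma_l(y)-\int_0^y(\tanh g_l-\sigma_l)\,dy',\qquad\omega_{ij}=\sigma_j(1-c_i).$$
Computing the covariation with the martingale $(P_{r-y}\phi)(\sigma(y))$, we find
$$U_r=E_\sigma\Big[\phi(\sigma(r))\int_0^r\big(\omega_{ij}\,d\mathcal M_i+\omega_{ji}\,d\mathcal M_j\big)\Big],$$
where the integrands are evaluated at $y-$. The same formula holds for $\tilde U_r$, with the dynamics, rates and drifts of $\tilde P$.

The dynamics $\tilde P$ is stationary and $E|d|^2\to0$. So in the formula for $\tilde U_r$, we may use the integrands and compensators displayed above, at a cost $o(1)$ in $L^2$.

Next, freeze the integrands on a time grid of mesh $\delta$. The array $\omega$ is regular. Its increments over a time $\delta$ therefore have mean square $O(\delta)$, on average over $i,j$, under either dynamics. By the Itô isometry, the error is $O(\sqrt\delta)+o(1)$ in both formulas.

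What remains consists of finite sums and time integrals of expressions
$$P_y\big(\omega\,P_{y'}(F\,P_{y''}\phi)\big)$$
with $F$ regular, and of the same expressions with $\tilde P$. They agree in $\mathcal H$ by Lemma 3. Letting $\delta\to0$ proves the claim, uniformly for bounded $r$.

*Step 2: the reversible computation.* By density, we may assume that $\Psi$ is regular. Write $\Psi_y=\tilde P_y\Psi$ and $\phi_y=\tilde P_y\phi$. Reversibility gives $E\tilde\Gamma(F,G)=-E[F\tilde{\mathcal L}G]$. By (A1),
$$\Psi_y\partial_lX=\partial_l(\Psi_yX)-X^{(l)}\partial_l\Psi_y .$$
Therefore
$$E[\Psi\tilde U_r]=\int_0^rE[\Psi_y\,\tilde\Gamma(X,\phi_{r-y})]\,dy=-\int_0^rE[\Psi_yX\,\tilde{\mathcal L}\phi_{r-y}]\,dy+\Delta_r .$$
By the Cauchy–Schwarz inequality,
$$|\Delta_r|\le\int_0^r\sqrt{e_\Psi(y)\,e_\phi(r-y)}\,dy,$$
where $e_\Psi(y)=E\tilde\Gamma(\Psi_y,\Psi_y)=-\frac12\frac d{dy}E\Psi_y^2$, and $e_\phi$ is defined likewise. Splitting the integral at $r/2$, we obtain
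$$|\Delta_r|\le\big\{E\Psi^2\,(E\phi_{r/2}^2-E\phi_r^2)\big\}^{1/2}+\big\{E\phi^2\,(E\Psi_{r/2}^2-E\Psi_r^2)\big\}^{1/2}.$$
In the limit, this is at most $C\|\Psi\|_{\mathcal H}$, and it tends to zero as $r\to\infty$.

The average of the main term over $r\in[0,R]$ has the limit
$$\frac1R\int_0^R(\Psi_yX,\ \phi-\phi_{R-y})\,dy .$$
This is also at most $C\|\Psi\|_{\mathcal H}$ in modulus. As $R\to\infty$, it tends to
$$(\langle\Psi\rangle X,\ \phi-\langle\phi\rangle)=(\Psi,\ \langle X\phi\rangle-\langle X\rangle\langle\phi\rangle).\qquad∎$$
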